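\documentclass[a4paper,DIV=12]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ph}{\varphi}
\newcommand{\hph}{\widehat\varphi}
\newcommand{\hT}{\widehat T}
\newcommand{\hg}{\widehat g}
\newcommand{\hk}{\widehat k}
\newcommand{\hb}{\widehat b}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
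\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{The limits of penalized contrast selection in nonparametric instrumental regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johannes and Schwarz select the dimension of a Galerkin estimator of the structural function by minimizing a penalty minus the squared norm of the estimator. They obtain optimal rates when the conditional expectation operator is diagonal, and ask whether the method extends to unknown eigenfunctions. We answer this question for $L^2$-loss, Sobolev smoothness at least $3/2$, uniform marginals and trigonometric bases, under their extended link condition with a polynomial degree of ill-posedness $a>1/2$. The penalty may be any function of the regressors, the instruments, the true operator and $\E[Y^2]$.

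For a given operator, some penalty yields the optimal rate at every smoothness if and only if the operator is asymptotically block triangular. In that case one explicit penalty works, which needs only the data and a bound on the fourth conditional moment of the error. Uniformly over an extended link class with sufficiently large constants, no penalty is optimal at two different smoothness levels. We determine the exact order of the loss, also on subclasses of nearly triangular operators. For $a>1$ we prove a lower bound of the same kind for arbitrary selection rules based on the first $(n/\log^2n)^{1/(2a+3)}$ contrast values.
\end{abstract}

\section{Dimension selection in instrumental regression}

In nonparametric instrumental regression one observes $n$ independent copies of a response $Y$, a possibly endogenous regressor $Z$ and an instrument $W$ which satisfy
\begin{equation}\label{model}
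Y=\ph(Z)+U,\qquad \E[U|W]=0
\end{equation}
\citep{NP,DFFR}. The structural function $\ph$ solves the ill-posed equation $\E[Y|W]=T\ph$, where the operator $Tf=\E[f(Z)|W]$ is unknown. Minimax rates go back to \citet{HH} and \citet{CR}.

\citet{JS} attain these rates with a thresholded Galerkin estimator $\hph_k$, which solves $k$ empirical moment equations for $k$ coefficients. Following \citet{BBM}, they choose the dimension as
\begin{equation}\label{rule}
\hk=\argmin_k\big\{-\nm{\hph_k}^2+\pen(k)\big\}.
\end{equation}
This removes a logarithmic loss incurred by \citet{LM}. Their minimax theory needs only an extended link condition, but their analysis of \eqref{rule} needs $T$ to be diagonal. They point out that their proof breaks down otherwise, and close with the problem of extending the method.

Later work changed the method instead. \citet{AJ}, and \citet{BJ} for linear functionals, compare the estimators pairwise in the manner of \citet{GL}. \citet{CCK} use a Lepski-type rule in the supremum norm. \citet{Ho} keeps a criterion based on squared norms, but applies it to the truncations of a single preliminary estimator. To our knowledge it has remained open whether \eqref{rule} itself works for non-diagonal operators with a suitable penalty. Outside instrumental regression, penalized selection is known to work in a triangular problem, namely Laplace deconvolution in the Laguerre basis \citep{CCPR}.

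The difficulty is already visible in two coordinates. Suppose that, for $l\le k<j$, the Galerkin solution of dimension $k$ mistakes the basis function $\psi_j$ for $\theta\psi_l$, where $0<\theta<1$. If $\ph=u\psi_l+c\psi_j$, its squared norm is $(u+\theta c)^2$ for $l\le k<j$ and $u^2+c^2$ for $k\ge j$. For $c=\theta u$ the norm \emph{decreases} at the step which removes the bias. For $c=2\theta u/(1-\theta^2)$ it does not move at all. The first choice misleads a penalized criterion, and the second hides the coefficient $c$ from the whole sequence of norms.

We turn these observations into three results. They concern the finitely smoothing illustration of \citet{JS}, with degree of ill-posedness $a>1/2$, smoothness at least $3/2$ and $L^2$-loss. Penalties may depend on the responses only through $\E[Y^2]$.

First, we characterize the operators for which some penalty makes \eqref{rule} adaptive (Theorems~\ref{thm:nec} and~\ref{thm:suf}). The condition is a form of block triangularity, and a single data-driven penalty works whenever it holds. Second, among the penalties which are optimal at smoothness $q$ uniformly over a class of operators, we find the best possible rate at a smoothness $p<q$ (Theorem~\ref{thm:pen}). On the full extended link class, with large enough constants, it is the rate of the deterministic dimension tuned to $q$. Third, for $a>1$ we give a lower bound for arbitrary functions of the contrast values, over a range of dimensions which includes all the optimal ones (Theorem~\ref{thm:con}). It is sharp except possibly in one boundary case. The idea of proving lower bounds for a class of selection rules, defined by the information they use, is borrowed from the work of \citet{BHR} on early stopping.

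Section~\ref{sec:fixed} treats a given operator and Section~\ref{sec:class} treats classes of operators. Proofs and auxiliary results are in the appendix.

\section{Adaptive estimation for a given operator}\label{sec:fixed}

\subsection{Basic model assumptions}

Throughout, $Z$ and $W$ are uniformly distributed on $[0,1]$. Their joint law is identified with the operator $T$ on $L^2[0,1]$. We use the basis $\psi_1=1$, $\psi_{2r}(z)=\sqrt2\cos(2\pi rz)$, $\psi_{2r+1}(z)=\sqrt2\sin(2\pi rz)$, and identify $f$ with its coefficients $[f]_j=\ip{f,\psi_j}$. Let $E_k$ be the orthogonal projection onto $\cE_k=\operatorname{span}(\psi_1,\dots,\psi_k)$, and $E_k^\perp=I-E_k$. We write $\nm{\cdot}$ for the $L^2$-norm and for the operator norm, and put
\[
|f|_s^2=\sum_{j\ge1}j^{2s}[f]_j^2,\qquad \cF_p=\{f:\ |f|_p^2\le\rho\}.
\]
The matrix of $T$ has entries $T_{lj}=\E[\psi_l(W)\psi_j(Z)]$, and $T_k$ is its upper left $k\times k$ block. Fix $a>1/2$, $\rho,\sigma>0$ and $D\ge d\ge1$. Let $\cT$ be the class of operators which satisfy the link condition and the extended link condition of \citet{JS}:
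\begin{equation}\label{link}
d^{-1}|f|_{-a}^2\le\nm{Tf}^2\le d\,|f|_{-a}^2\quad\text{for all }f,\qquad
\sup_{k\ge1}\nm{\diag(j^{-a})_{j\le k}\,T_k^{-1}}^2\le D.
\end{equation}
With $\hT_{lj}=n^{-1}\sum_i\psi_l(W_i)\psi_j(Z_i)$ and $[\hg]_l=n^{-1}\sum_iY_i\psi_l(W_i)$, their estimator is
\[
\hph_k=\hT_k^{-1}E_k\hg\quad\text{if $\hT_k$ is invertible and }\nm{\hT_k^{-1}}\le\sqrt n,
\qquad \hph_k=0\quad\text{otherwise}.
\]
In the first case we say that $k$ passes the threshold.

For a selection rule $\hk$, let $\cR_n(\hk;T,p)$ be the supremum of $\E\nm{\hph_{\hk}-\ph}^2$ over all laws which obey \eqref{model} with operator $T$, $\ph\in\cF_p$ and $\E[U^4|W]\le\sigma^4$. For $p\ge3/2$ the optimal dimension and the optimal rate are
\[
k_p=n^{1/(2p+2a+1)},\qquad R_p=k_p^{-2p}=k_p^{2a+1}/n .
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $n$ and hide constants which do not depend on $n$.

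\begin{definition}
The \emph{side information} consists of $n$, the pairs $(Z_i,W_i)_{i\le n}$, the operator $T$, the number $\E[Y^2]$ and an independent randomization. A \emph{penalized rule} is the smallest minimizer of \eqref{rule} over $1\le k\le n$, where $\pen:\{1,\dots,n\}\to(-\infty,\infty]$ is a measurable function of the side information and is not identically infinite.
\end{definition}

The penalty need not be positive or monotone. Infinite values encode a random collection of models. In particular, both the random penalty and the random collection of \citet{JS} are covered.

\subsection{Limits of penalization: a necessary condition}

The influence of the coefficients beyond $k$ on the first $k$ moment equations is measured by
\[
b_k=\nm{E_kTE_k^\perp}.
\]
The link condition gives $b_k\le\sqrt d\,k^{-a}$. All $b_k$ vanish exactly when the matrix of $T$ is lower triangular.

\begin{definition}
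The operator $T$ is \emph{asymptotically block triangular} if for every $\beta>0$ there is $C_\beta\ge1$ such that
\begin{equation}\label{BT}
\min_{k\le m\le C_\beta k}b_m\le C_\beta\,k^{-\beta}\qquad\text{for all }k\ge1.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:nec}
Let $a>1/2$ and $T\in\cT$. If a penalized rule satisfies $\cR_n(\hk;T,p)\lesssim R_p$ for every $p\ge3/2$, then $T$ is asymptotically block triangular.
\end{theorem}

The proof uses only trigonometric polynomials and Gaussian errors independent of $(Z,W)$. The same is true of the lower bounds in Section~\ref{sec:class}.

\subsection{Adaptive estimation by screening and penalization}

For the converse we keep only those dimensions at which the empirical matrix looks block triangular. Put $\tau=8\sqrt{(\log n)/n}$ and
\begin{align*}
\cM&=\{k\le n:\ \hT_k\text{ is invertible and }2k\tau\nm{\hT_k^{-1}}\le1\},\\
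\cK&=\{1\}\cup\{k\in\cM:\ |\hT_{lj}|\le2\tau\text{ whenever }l\le k<j\le n\}.
\end{align*}
Define
\begin{equation}\label{pen}
\pen(k)=384\,\sigma^2k\,\nm{\hT_k^{-1}}^2/n\quad\text{for }k\in\cK,\qquad \pen(k)=\infty\quad\text{otherwise}.
\end{equation}
Apart from the sample, this penalty involves only $\sigma$.

\begin{theorem}\label{thm:suf}
Let $a>1/2$ and let $T\in\cT$ be asymptotically block triangular. Then the penalized rule given by \eqref{pen} satisfies $\cR_n(\hk;T,p)\lesssim R_p$ for every $p\ge3/2$.
\end{theorem}

Thus, within $\cT$, the penalty \eqref{pen} is adaptive whenever any penalty is, even one designed with knowledge of $T$.

\subsubsection*{Illustration: additive noise and imperfect compliance}

Let $Z=W+X$ modulo one, with $X$ independent of $W$. Suppose that $|\E e^{2\pi irX}|$ and $|\E\cos(2\pi rX)|$ both lie between two positive multiples of $r^{-a}$ for all $r\ge1$. The matrix of $T$ then consists of the entry $T_{11}=1$ and scaled $2\times2$ rotations. Hence $T\in\cT$ for suitable $d,D$, and $b_m=0$ for odd $m$. Theorem~\ref{thm:suf} applies, although $T$ is diagonal only for symmetric $X$.

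Next, let $f_a$ be the density on the circle with Fourier coefficients $(1+|r|)^{-a}$. It is a mixture of Poisson kernels, because $(1+|r|)^{-a}$ is the Laplace transform of a Gamma law at $|r|$. Given $W$, let $Z=W+X$ with $X\sim f_a$ with probability $\varpi(W)=\frac12+\vartheta\cos(2\pi W)$. Otherwise draw $Z$ from the density $f_0=2(1-f_a*\varpi)$. Then $Z$ is uniform and
\[
Tf=\varpi\cdot(f_a*f)+(1-\varpi)\ip{f_0,f}.
\]
For $\vartheta=0$ the joint density is at least $1/2$, and $T=\diag(t_j)$ with
\begin{equation}\label{tj}
t_1=1,\qquad t_j=\tfrac12(1+\lfloor j/2\rfloor)^{-a}\quad(j\ge2),\qquad\text{so that}\quad \tfrac12j^{-a}\le t_j\le2^aj^{-a}.
\end{equation}
In general $T=(I+\vartheta B)\diag(t_j)$ with $\nm B$ bounded uniformly in $|\vartheta|\le1/2$. So \eqref{link} holds for small $\vartheta$ and suitable $d,D$. However, $T_{2r,2r+2}=\frac\vartheta2(r+2)^{-a}$ for $r\ge1$, and therefore \eqref{BT} fails when $\vartheta\ne0$. An arbitrarily small, smooth variation of the compliance probability thus rules out every penalty.

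\section{The minimax cost of selecting by the contrast}\label{sec:class}

We now measure the loss between two smoothness levels. For $\beta\ge0$ and $L>0$ let
\[
\cT_\beta=\{T\in\cT:\ b_k\le Lk^{-a-\beta}\text{ for all }k\},\qquad
\cR_n(\hk;p)=\sup_{T\in\cT_\beta}\cR_n(\hk;T,p).
\]
For $\beta=0$ and $L\ge\sqrt d$ this is the whole class $\cT$. Call a rule \emph{$q$-optimal} if $\cR_n(\hk;q)\lesssim R_q$. For $p<q$ and $\nu\ge p$ put
\[
r_n(\nu)=\max\big\{n^{-2p/(2p+2a+1)},\ n^{-2\nu/(2q+2a+1)}\big\}=\max\{R_p,\,k_q^{-2\nu}\}.
\]
The rules in this section may depend on $p$, $q$ and all constants of the classes.

\subsection{Penalized rules}

\begin{theorem}\label{thm:pen}
Let $a>1/2$, $D\ge d\ge4^{a+2}$ and $3/2\le p<q$. Put
\[
\nu_{\rm pen}=\max\{p,\ \min(p,a)+\beta\}.
\]
Every $q$-optimal penalized rule satisfies $\cR_n(\hk;p)\gtrsim r_n(\nu_{\rm pen})$, and some $q$-optimal penalized rule satisfies $\cR_n(\hk;p)\lesssim r_n(\nu_{\rm pen})$.
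\end{theorem}

Comparing the two terms of $r_n$ gives the range of adaptation.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:pen}, a penalized rule which is both $p$-optimal and $q$-optimal exists if and only if
\begin{equation}\label{range}
q-p\le(\nu_{\rm pen}-p)\,\frac{2p+2a+1}{2p}.
\end{equation}
If $\beta=0$ or $p\ge a+\beta$, this fails for every $q>p$. No $q$-optimal penalized rule then improves on the rate $n^{-2p/(2q+2a+1)}$ of the deterministic choice $\lceil k_q\rceil$.
\end{corollary}

\subsection{Arbitrary functions of the contrast}

In practice the penalty is often calibrated from the contrast values themselves, as in the slope heuristics of \citet{BM}. One might also search these values for a plateau or for irregular increments. The next definition covers such procedures. Let
\[
M_n=\big\lfloor(n/\log^2n)^{1/(2a+3)}\big\rfloor,
\]
and note that $k_p=o(M_n)$ for all $p\ge3/2$.

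\begin{definition}
A \emph{contrast rule} is a measurable function, with values in $\{1,\dots,n\}$, of the side information and of $(\nm{\hph_k})_{k\le M_n}$.
\end{definition}

\begin{theorem}\label{thm:con}
Let $a>1$, $D\ge d\ge4^{a+2}$ and $3/2\le p<q$. Put
\[
\nu_{\rm con}=\max\{p,\ a+\beta\}.
\]
Every $q$-optimal contrast rule satisfies $\cR_n(\hk;p)\gtrsim r_n(\nu_{\rm con})$. If $\beta>0$ or $p\ge a$, some $q$-optimal contrast rule satisfies $\cR_n(\hk;p)\lesssim r_n(\nu_{\rm con})$.
\end{theorem}

For the lower bound we construct a smooth and a rough structural function under which the joint laws of the side information and the $M_n$ contrast values merge in total variation.

\begin{remark}\label{rem:dist}
The loss comes from the contrast and not from the estimators. A rule based on the distance between two Galerkin estimators is both $p$-optimal and $q$-optimal on all of $\cT$, as the proof of the upper bounds shows. This agrees with the adaptive rates which \citet{AJ} obtain from such distances under further conditions on the errors and the joint density.
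\end{remark}

\subsubsection*{Illustration: ranges of adaptation}

For $p\ge a>1$ the two exponents coincide, so no contrast rule improves on the best penalty. For $p<a$ and $\beta>0$ there is a gap. Take $a=4$, $\beta=1$ and $p=2$. By \eqref{range}, a penalized rule can be optimal at both $p$ and $q$ exactly when $q\le21/4$. Replacing $\nu_{\rm pen}$ by $\nu_{\rm con}$ shows that a contrast rule can do so exactly when $q\le47/4$. A rule based on distances can do so for every $q$.

\section{Conclusion}

In the finitely smoothing setting considered here, the method of \citet{JS} extends from diagonal operators to asymptotically block triangular ones, and to no other operator in the extended link class. On the classes $\cT_\beta$ its range of adaptation is given by \eqref{range}, and this range is empty for the full class.

We have not treated weighted losses, infinitely smoothing operators, or penalties which use the responses in other ways than those described. For contrast rules, the case $a\le1$ and the use of dimensions beyond $M_n$ remain open, as does the sharpness of the lower bound when $\beta=0$ and $p<a$.

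\appendix
\section{Proofs}

Throughout, $n$ is large. The constants $C$ may depend on the parameters of the classes, on $p$ and $q$, and on the constants in \eqref{BT} or in an assumed risk bound. They do not otherwise depend on the law. We write $\hT_k^{-t}$ for the transposed inverse.

Let $\Xi=\hT-T$ and $[\zeta]_l=n^{-1}\sum_iU_i\psi_l(W_i)$. The Fourier series of $\ph$ converges absolutely, so $\hg=\hT\ph+\zeta$ coordinatewise. Define
\begin{gather*}
\Omega=\Big\{\max_{l,j\le n}|\Xi_{lj}|\le\tau,\quad \nm{\Xi_m}\le30\sqrt{m/n}\,\log n\ \text{ for all }m\le n\Big\},\\
G_{k,m}=\nm{\hph_m}^2-\nm{\hph_k}^2,\qquad
\hb_{k,m}=\nm{E_k\hT(E_m-E_k)},\qquad
\mu_{k,m}=2\sqrt D\,|\hph_k|_a\,\hb_{k,m}.
\end{gather*}
Lemmas~\ref{lem:design}--\ref{lem:loc} are proved in Appendix~\ref{app:aux}.

\subsection*{Upper bounds}

By Lemma~\ref{lem:risk} it suffices to bound the loss on $\Omega$, up to a multiple of a random variable $S$ with $\E S\le C/n$. Since $2(a-p)_++1<2a$, we have
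\begin{equation}\label{small}
k^{2(a-p)_+}\,\tau^2km\,\log^2n=o(m^{2a+1}/n)\qquad\text{uniformly in }k\le m,\ m\ge k_p.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
By \eqref{BT} with $\beta=2p+2a+1$ there is a deterministic $k^*\in[k_p,Ck_p]$ with $b_{k^*}\le C/n\le\tau$. On $\Omega$ we have $k^*\in\cK$. Since $b_1=0$, the index $1$ also meets the conditions imposed on the other elements of $\cK$. By Lemmas~\ref{lem:design} and~\ref{lem:risk}, every $k\in\cK$ satisfies
\begin{equation}\label{loss}
\pen(k)\asymp k^{2a+1}/n,\qquad \nm{\hph_k-\ph}^2\le\tfrac1{16}\pen(k)+Ck^{-2p}+S.
\end{equation}
In particular the loss at $k^*$ is at most $C(R_p+S)$.

Suppose that $\hk\ne k^*$, and write $\{\hk,k^*\}=\{k,m\}$ with $k<m$. The definition of $\cK$ gives $\hb_{k,m}\le2\tau\sqrt{km}$. Since $k\le k^*\le m$, Lemma~\ref{lem:defect} and \eqref{small} yield $\mu_{k,m}^2\le o(1)\pen(m)+CS$.

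If $\hk=k$, then $G_{k,m}\le\pen(k^*)$. Lemma~\ref{lem:defect} then gives $\nm{\hph_{\hk}-\hph_{k^*}}^2\le C(R_p+S)$. If $\hk=m$, the same lemma and \eqref{loss} give
\begin{align*}
\pen(m)\le\pen(k^*)+G_{k,m}&\le\pen(k^*)+4\nm{\hph_m-\ph}^2+4\nm{\hph_{k^*}-\ph}^2+2\mu_{k,m}^2\\
&\le\big(\tfrac14+o(1)\big)\pen(m)+C(R_p+S).
\end{align*}
Hence $\pen(m)\le C(R_p+S)$, and \eqref{loss} applies. In both cases the loss at $\hk$ is at most $C(R_p+S)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:pen} and~\ref{thm:con}, and of Remark~\ref{rem:dist}]
If the exponent $\nu$ in question equals $p$, the choice $\lceil k_q\rceil$ works by Lemma~\ref{lem:risk}. So assume $\nu>p$.

Let $k=2^I$ be the least power of two with $k\ge k_q$, and let $m=\lceil k_p\rceil$. Then $k<m\le M_n$. By Lemma~\ref{lem:risk}, on $\Omega$,
\begin{equation}\label{two}
\nm{\hph_m-\ph}^2\le C(R_p+S)\quad(\ph\in\cF_p),\qquad
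\nm{\hph_k-\ph}^2\le C(R_q+S)\quad(\ph\in\cF_q).
\end{equation}
Let $r\ge R_p$, and suppose that a statistic $\Gamma$ satisfies, on $\Omega$,
\begin{itemize}
\item[(a)] $\nm{\hph_m-\hph_k}^2\le C(\Gamma_++r+S)$ for $\ph\in\cF_p$;
\item[(b)] $\Gamma\le C_1(r+S)$ for $\ph\in\cF_q$.
\end{itemize}
Select $m$ if $\Gamma>2C_1r$, and $k$ otherwise. By (a) and \eqref{two}, the risk on $\cF_p$ is $O(r)$. On $\cF_q$, selecting $m$ forces $r<S$, and the loss is then at most $CS$. Hence the rule is $q$-optimal. It remains to choose $\Gamma$.

\emph{Distances.} Take $\Gamma=\nm{\hph_m-\hph_k}^2$ and $r=R_p$. Then (a) is trivial and (b) follows from \eqref{two}. This proves Remark~\ref{rem:dist}.

\emph{Penalized rules.} Take $\Gamma=G_{k,m}$ and $r=r_n(\nu_{\rm pen})$. This is the penalized rule with $\pen(k)=0$, $\pen(m)=2C_1r$ and infinite penalty elsewhere. Here $\nu_{\rm pen}=\min(p,a)+\beta$, so Lemma~\ref{lem:defect} and \eqref{small} give
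\[
\mu_{k,m}^2\le Ck^{2(a-p)_+}(k^{-2a-2\beta}+\tau^2km)+CS\le C(r+S)\qquad(\ph\in\cF_p).
\]
Now (a) and (b) follow from \eqref{defect} and \eqref{two}.

\emph{Contrast rules.} Since $\nu_{\rm con}>p$, we have $\nu_{\rm con}=a+\beta$, and our assumptions imply $\beta>0$. Take $r=r_n(a+\beta)$ and
\[
H=\nm{\hph_1}+\sum_{i=0}^{I-1}2^{ia}|G_{2^i,2^{i+1}}|^{1/2},\qquad
\Gamma=|G_{k,m}|+H^2\,\hb_{k,m}^2 .
\]
Write $\Lambda_i=|\hph_{2^i}|_a$, $\delta_i=\nm{\hph_{2^{i+1}}-\hph_{2^i}}$ and $\chi_i=2^{ia}\hb_{2^i,2^{i+1}}$. Then $\chi_i\le L2^{-i\beta}+2\tau2^{i(a+1)}$, so $\sum_{i<I}\chi_i\le C$. By \eqref{defect} and the triangle inequality,
\[
2^{ia}\big|\delta_i-|G_{2^i,2^{i+1}}|^{1/2}\big|\le C\chi_i\Lambda_i,\qquad
\Lambda_{i+1}\le\Lambda_i+2^{(i+1)a}\delta_i .
\]
Since $\prod_{i<I}(1+C\chi_i)$ is bounded, these inequalities imply
\[
\Lambda_I\le CH,\qquad H\le C\Big(\nm{\hph_1}+\sum_{i<I}2^{ia}\delta_i\Big).
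\]
The first bound gives $\mu_{k,m}\le CH\hb_{k,m}$, and hence (a).

For $\ph\in\cF_q$, Lemma~\ref{lem:risk} gives $\delta_i\le C(2^{-iq}+\sqrt S)$ and $\nm{\hph_1}\le C(1+\sqrt S)$. Thus $H\le C(h+k^a\sqrt S)$ with $h=\sum_{i<I}2^{i(a-q)}$, and
\[
H^2\hb_{k,m}^2\le C\big(h^2k^{-2a-2\beta}+h^2\tau^2km+S\big).
\]
If $q>a$, then $h\le C$. If $q\le a$, then $h\le Ck^{a-q}\log n$, and the first term is $O(R_q)$. In both cases the first term is $O(r)$, and the second is $O(R_p)$ by \eqref{small}. Together with \eqref{defect} and \eqref{two}, this proves (b).
\end{proof}

\subsection*{Lower bounds for penalized rules}

From now on $Y=\ph(Z)+\varsigma V$, where $\varsigma=\sigma/2$ and $V$ is standard normal and independent of $(Z,W)$. We call this the Gaussian model. Put $x=\sqrt\rho/8$ and, for $l\ge2$,
\begin{equation}\label{phi0}
\ph^0=4x\psi_1+xl^{-q}\psi_l\in\cF_q .
\end{equation}
We compare $\ph^0$ with functions $\ph^1$ of the same $L^2$-norm, so that $\E[Y^2]$ is the same. Superscripts indicate the model.

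Generate both samples from the same $(Z_i,W_i,V_i)$ and the same randomization. The two penalties then agree. For $k=\hk^0$ and $m=\hk^1$ this gives
\begin{equation}\label{exchange}
G^1_{k,m}\ge\pen(m)-\pen(k)\ge G^0_{k,m}.
\end{equation}
Moreover, if $\ph^0,\ph^1\in\cE_m$ and $m$ passes the threshold, then
\begin{equation}\label{same}
\hph^0_m-\ph^0=\hph^1_m-\ph^1=\hT_m^{-1}E_m\zeta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Let $\gamma=1/(2a+5)<1/6$, so that $R_2=n^{-4\gamma}$. Fix any $q\ge2$ with $(2a+2)/(2q+2a+1)<\gamma/4$. Take $A$ from Lemma~\ref{lem:loc}, and put $l=\lfloor k_q/A\rfloor$ and $j=\lceil Ak_q\rceil$. Then $j^{2a+2}\le n^{\gamma/4}$. By that lemma there is a deterministic $k\in[l,j)$ with $\P(\hk^0=k)\ge1/(2j)$. We claim that
\begin{equation}\label{claim}
\nm{E_kT\psi_J}<n^{-\gamma/4}\qquad\text{for all }k<J\le n^{\gamma/4}.
\end{equation}

Suppose that this fails for some $J$, and put $v=T_k^{-1}E_kT\psi_J$. By $\nm T\le1$ and \eqref{link}, we have $n^{-\gamma/4}\le\nm v\le\sqrt{dD}$. Also $[v]_1=0$, because the first row of $T$ is $(1,0,0,\dots)$. Choose a sign $s$ with $s[v]_l\ge0$. Let $c=xn^{-\gamma/2}$, so that $c\le xJ^{-2}$ and $c\le xk^{-2}\nm v$. Define
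\[
\ph^1=y\psi_1+xl^{-q}\psi_l+s\big(xk^{-2}v/\nm v+c\psi_J\big),
\]
where $y\in[0,5x]$ is chosen so that $\nm{\ph^1}=\nm{\ph^0}$. Then $|\ph^1|_2\le8x$, so $\ph^1\in\cF_2$. Its Galerkin approximation $\bar\ph=T_k^{-1}E_kT\ph^1=E_k\ph^1+scv$ satisfies
\[
\nm{\bar\ph}^2-\nm{\ph^1}^2=2sc\ip{\ph^1,v}+c^2\nm v^2-c^2\ge2cxk^{-2}\nm v-c^2\ge c^2 .
\]

On $\Omega$ we have
\[
\hph_k^0-\ph^0=\hT_k^{-1}E_k\zeta,\qquad
\hph_k^1-\bar\ph=\hT_k^{-1}E_k\big(\zeta+sc\,\Xi(\psi_J-v)\big).
\]
The vectors to which $\hT_k^{-1}$ is applied have second moments at most $Ck/n$. By Markov's inequality, both errors are at most $n^{-1/4}=o(c^2)$, outside an event of probability $O(j^{2a+1}n^{-1/2})=o(1/j)$. Hence, with probability at least $1/(4j)$,
\[
\hk^0=k\qquad\text{and}\qquad\nm{\hph^1_k}^2-\nm{\hph^0_k}^2\ge c^2/2 .
\]
On this event let $m=\hk^1$. If $m<J$, or if $m$ does not pass the threshold, then $\nm{\hph^1_m-\ph^1}\ge c$. Otherwise \eqref{exchange} and \eqref{same} give
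\[
c^2/2\le\nm{\hph^1_m}^2-\nm{\hph^0_m}^2=2\ip{\ph^1-\ph^0,\hph^1_m-\ph^1}\le20x\,\nm{\hph^1_m-\ph^1}.
\]
Thus $\cR_n(\hk;T,2)\gtrsim c^4/j\gtrsim n^{-3\gamma}$, with constants independent of $J$. This contradicts the assumed rate $n^{-4\gamma}$ and proves \eqref{claim}.

Combining \eqref{claim} with $\nm{T\psi_J}^2\le dJ^{-2a}$, we obtain
\[
b_k^2\le\sum_{J>k}\nm{E_kT\psi_J}^2\le n^{-\gamma/4}+Cn^{-(2a-1)\gamma/4}\le Cn^{-2\eta},
\]
where $\eta=\gamma\min(1,2a-1)/8$ does not depend on $q$. As $n$ varies, $l$ takes every large integer value. For each of them we have found $k\in[l,Cl]$ with $b_k\le Cl^{-\eta(2q+2a+1)}$. Since $q$ can be arbitrarily large, \eqref{BT} follows.
\end{proof}

The remaining lower bounds use the following operators. Let $\kappa_0=4^{-a-1}\min(1,L)$, $2\le l<j$ and $0<\kappa\le\kappa_0j^{-\beta}$. With $t_j$ from \eqref{tj}, consider
\begin{equation}\label{design}
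\tfrac12+\tfrac12f_a(z-w)+\kappa t_j\psi_l(w)\psi_j(z).
\end{equation}
This is a probability density with uniform marginals. Its operator is $(I+\kappa\,\psi_l\ip{\psi_j,\cdot})\diag(t_i)$. Since $\kappa\le1/4$, it satisfies \eqref{link} for $D\ge d\ge4^{a+2}$. Moreover $b_k=\kappa t_j\le Lk^{-a-\beta}$ for $l\le k<j$, and $b_k=0$ otherwise. So $T\in\cT_\beta$. With $\theta=\kappa t_j/t_l$ we have
\begin{equation}\label{theta}
T(\psi_j-\theta\psi_l)=t_j\psi_j,\qquad \theta\le\tfrac14,\qquad
2^{-a-1}\kappa(l/j)^a\le\theta\le2^{a+1}\kappa(l/j)^a .
\end{equation}

Every selection rule satisfies $\cR_n(\hk;p)\gtrsim R_p$. Indeed, take $\ph=4x\psi_1+xj^{-p}\psi_j$ with $j=\lceil k_p\rceil$. The dimensions below $j$ miss the last coefficient, and Lemma~\ref{lem:large} applies to all the others. It therefore remains to prove the bounds $k_q^{-2\nu}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pen}]
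Write $\nu=\nu_{\rm pen}$. Take $A$ from Lemma~\ref{lem:loc} and $j=\lceil Ak_q\rceil$. Let $l=2$ if $p\ge a$, and $l=\lfloor k_q/A\rfloor$ if $p<a$. Use \eqref{design} with $\kappa=\kappa_0j^{\min(p,a)-\nu}$, and put $c=x\theta l^{-p}$. By \eqref{theta}, $c\asymp j^{-\nu}$ and $c\le xj^{-p}$. Let
\[
\ph^1=y\psi_1+xl^{-p}\psi_l+c\psi_j\in\cF_p,
\]
where $y\in[0,5x]$ is chosen so that $\nm{\ph^1}=\nm{\ph^0}$.

With $\Omega_j$ from Lemma~\ref{lem:large}, the event $\Omega_j\cap\{l\le\hk^0<j\}$ has probability at least $1/2-o(1)$. On this event put $k=\hk^0$ and $m=\hk^1$. It suffices to show that $\nm{\hph^1_m-\ph^1}>c/10$.

Suppose the contrary. Then $m\ge j$ and $m$ passes the threshold. By \eqref{same}, also $\nm{\hph^0_m-\ph^0}\le c/10$. Lemma~\ref{lem:large} gives $m^{2a+1}/n\le Cc^2$, and therefore
\[
\nm{\Xi_m}\le Cc\,j^{-a}\log n .
\]
Fix $i\in\{0,1\}$ and let $f=E_k^\perp\hph^i_m$, so that $\nm f\le1.1c$. Both $\hph^i_k$ and $\hph^i_m$ solve the first $k$ empirical equations, and $E_kT(f-\theta[f]_j\psi_l)=0$. Hence
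\[
\hph^i_k=E_k\hph^i_m+\theta[f]_j\psi_l+w,\qquad w=\hT_k^{-1}E_k\Xi\,(f-\theta[f]_j\psi_l).
\]
Since $|E_k\ph^i|_a\le Cj^{(a-p)_+}$, Lemma~\ref{lem:design} gives
\[
\nm w\le Cc^2\log n=o(c),\qquad |\ip{E_k\ph^i,w}|\le Cj^{(a-p)_+-a}c^2\log n=o(c^2).
\]
The vector $E_k\hph^i_m+\theta[f]_j\psi_l$ differs from $E_k\ph^i$ by $O(c)$. Consequently
\[
G^i_{k,m}=\nm f^2-2\theta[f]_j[\hph^i_m]_l-\theta^2[f]_j^2+o(c^2).
\]
For $i=0$ we have $|[f]_j|\le0.1c$ and $\theta|[\hph^0_m]_l|\le1.1c$, so $G^0_{k,m}\ge-0.23c^2+o(c^2)$. For $i=1$ we have $[f]_j\ge0.9c$ and $\theta[\hph^1_m]_l\ge0.9c$, so $G^1_{k,m}\le-0.41c^2+o(c^2)$. This contradicts \eqref{exchange}.
\end{proof}

\subsection*{Lower bound for contrast rules}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:con}]
Write $\nu=\nu_{\rm con}$ and $M=M_n$. Take $A$ from Lemma~\ref{lem:loc}, $j=\lceil Ak_q\rceil<M$ and $l=2$. Use \eqref{design} with $\kappa=\kappa_0j^{a-\nu}$. Then $\theta\asymp j^{-\nu}$ and $\theta\le j^{-\nu}$. Put
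\[
c=\frac{2\theta[\ph^0]_2}{1+\theta^2},\qquad h=c(\psi_j-\theta\psi_2),\qquad \ph^1=\ph^0+h .
\]
Thus $\ph^1$ is the reflection of $\ph^0$ in the hyperplane orthogonal to $h$, and $\nm{\ph^1}=\nm{\ph^0}$. We have $c\asymp j^{-\nu}$ and $c\le xj^{-\nu}$. Hence $\ph^1\in\cF_p$ and $|\ph^1|_a\le C$. By \eqref{theta}, $Th=ct_j\psi_j$.

We show that the joint laws of the side information and $(\nm{\hph_k})_{k\le M}$ under $\ph^0$ and $\ph^1$ are at total variation distance $o(1)$. Lemma~\ref{lem:loc} then gives $\P(\hk^1<j)\ge1/2-o(1)$. On this event the loss is at least $c^2$, which proves the bound.

\emph{Step 1: a recursion.} Condition on $(Z_i,W_i)_{i\le n}$, and put $\eps=\varsigma/\sqrt n$. Then $E_M\zeta\sim N(0,\eps^2\widehat\Sigma)$, where $\widehat\Sigma$ is the empirical Gram matrix of $\psi_1(W),\dots,\psi_M(W)$. Its Hilbert--Schmidt distance from $I$ has second moment at most $2M^2/n=o(1)$. Once this distance is at most $1/2$, its square bounds the Kullback--Leibler divergence of $N(0,\widehat\Sigma)$ from $N(0,I)$. At a cost of $o(1)$ in total variation we may therefore assume that $\Omega$ holds and that $[\zeta]_k=\eps\xi_k$, with $\xi_1,\dots,\xi_M$ independent and standard normal. All expectations below are conditional, and all bounds are uniform on $\Omega$.

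For $j\le k\le M$ define
\[
z_k=\hT_{k-1}^{-1}E_{k-1}\hT\psi_k,\qquad u_k=\psi_k-z_k,\qquad s_k=[\hT u_k]_k .
\]
Then $E_{k-1}\hT u_k=0$, and $s_k\ne0$ because $\hT_k$ is invertible. Hence $\hph_k=\hph_{k-1}+s_k^{-1}[\hg-\hT\hph_{k-1}]_k\,u_k$, and
\begin{equation}\label{Q}
Q_k:=\frac{s_k^2\,G_{k-1,k}}{\eps^2\nm{u_k}^2}=(\xi_k+\delta_k+\alpha_k)^2-\alpha_k^2,
\end{equation}
where
\[
\delta_k=\frac{[\hT(\ph-\hph_{k-1})]_k}{\eps},\qquad
\alpha_k=-\frac{s_k\ip{\hph_{k-1},z_k}}{\eps\nm{u_k}^2}.
\]
Both $\delta_k$ and $\alpha_k$ are functions of $\xi_1,\dots,\xi_{k-1}$. The contrast values are functions of $(E_{j-1}\hg,Q_j,\dots,Q_M)$, so it suffices to compare the two laws of this vector.

\emph{Step 2: estimates.} Let $\eta_k=k^{a+1/2}\tau$. Then $\sum_{k\le M}\eta_k\le8/\sqrt{\log n}$ and $\sqrt k\,\eta_k\le1$. Put $\theta_j=\theta$, and $\theta_k=0$ for $k>j$. Since $E_{k-1}T(\psi_k-\theta_k\psi_2)=0$,
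\[
z_k=\theta_k\psi_2+\widetilde z_k,\qquad
\widetilde z_k=\hT_{k-1}^{-1}E_{k-1}\Xi(\psi_k-\theta_k\psi_2),\qquad \nm{\widetilde z_k}\le C\eta_k .
\]
In particular, the coefficients of $u_k$ are bounded in $\ell^1$. The $k$-th row of $T$ has only its diagonal entry, so $s_k=t_k+O(\tau)\asymp k^{-a}$.

Suppose now that the true function $\ph$ lies in $\cE_{k-1}$. This holds for $\ph^0$ if $k\ge j$, and for $\ph^1$ if $k>j$. The vector $T_{k-1}^{-t}\ph$ has at most three nonzero entries, and norm at most $\sqrt D|\ph|_a\le C$. It differs from $\hT_{k-1}^{-t}\ph$ by $\hT_{k-1}^{-t}\Xi_{k-1}^tT_{k-1}^{-t}\ph$, whose norm is at most $C\eta_k$. Thus $\hT_{k-1}^{-t}\ph$ is bounded in $\ell^1$, and
\begin{equation}\label{ztilde}
|\ip{\ph,\widetilde z_k}|\le C\tau .
\end{equation}
Moreover $\hph_{k-1}=\ph+\eps\hT_{k-1}^{-1}E_{k-1}\xi$, so that $\delta_k=-[\Xi\hT_{k-1}^{-1}E_{k-1}\xi]_k$. It follows that
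\begin{equation}\label{moments}
\E\delta_k^2\le C\eta_k^2,\qquad \E|\alpha_k-\bar\alpha_k|\le C\nm{z_k},\qquad\text{where }\ \bar\alpha_k=-\frac{s_k\ip{\ph,z_k}}{\eps\nm{u_k}^2}.
\end{equation}

\emph{Step 3: dimensions above $j$.} For standard normal $\xi$, the $\chi^2$-divergence of the law of $(\xi+t)^2$ from $\chi^2_1$ is $\cosh(t^2)-1$. Shifting $\chi^2_1$ by $\alpha^2$ changes it by $\P(\xi^2\le\alpha^2)\le|\alpha|$ in total variation, because its density is decreasing. Since total variation is at most one, \eqref{Q} shows that the law of $Q_k$ given $\xi_1,\dots,\xi_{k-1}$ is within $C(\delta_k^2+|\alpha_k|)$ of $\chi_1^2$. By \eqref{ztilde} and \eqref{moments}, under either model,
\[
\sum_{j<k\le M}\E\big(\delta_k^2+|\alpha_k|\big)\le C\sum_{j<k\le M}\big(\eta_k+k^{-a}\sqrt{\log n}\big)=o(1).
\]
Here we used $a>1$ and the polynomial growth of $j$. Replacing $Q_M,Q_{M-1},\dots,Q_{j+1}$ in turn by independent $\chi^2_1$ variables therefore changes each of the two laws by $o(1)$.

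\emph{Step 4: dimensions below $j$.} Under both models $E_{j-1}\hg$ is Gaussian with covariance $\eps^2I$. The means differ by $E_{j-1}\hT h=E_{j-1}\Xi h$. The total variation distance is thus at most $Cc\sqrt j\,\tau/\eps\le Cc\sqrt{j\log n}=o(1)$.

\emph{Step 5: dimension $j$.} Fix the value of $E_{j-1}\hg$. Then $\hph_{j-1}$ and $\alpha_j$ are the same in both models, while
\[
\eps(\delta_j^1-\delta_j^0)=[\hT h]_j=ct_j+O(\tau j^{-a}).
\]
By \eqref{Q} and the symmetry of $\xi_j$, the two conditional laws of $Q_j$ are at distance at most $|\delta_j^0+\delta_j^1+2\alpha_j|$. We bound the expectation of this quantity under $\ph^0$. By Step~2 and $\theta\le j^{-a}$,
\[
s_j\ip{\ph^0,z_j}=t_j\theta[\ph^0]_2+O(\tau j^{-a}),\qquad
\nm{u_j}^2=1+\theta^2+O(\theta\eta_j+\eta_j^2).
\]
Also $t_j\theta(\theta\eta_j+\eta_j^2)\le C\tau j^{-a}$. The definition of $c$ now gives $2\eps\bar\alpha_j=-ct_j+O(\tau j^{-a})$. The two terms $\pm ct_j$ cancel, and \eqref{moments} yields
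\[
\E|\delta_j^0+\delta_j^1+2\alpha_j|\le C\big(\eta_j+\theta+j^{-a}\sqrt{\log n}\big)=o(1).
\]
Steps 3, 4 and 5 together prove the assertion.
\end{proof}

\section{Auxiliary results}\label{app:aux}

We use two known inequalities. The first is the matrix Bernstein inequality \citep[Theorem~1.6]{Tr}. Let $X_i$ be independent centered $m\times m$ matrices with $\nm{X_i}\le B$, and let $v$ bound both $\nm{\sum\E X_iX_i^t}$ and $\nm{\sum\E X_i^tX_i}$. Then
\[
\P\Big(\Big\lVert\sum_iX_i\Big\rVert\ge t\Big)\le2m\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).
\]
The second is the integrated form of the inequality of \citet{Ta}; see also \citet{KR} and \citet[Appendix~B]{JS}. Let $\mathcal Z$ be the supremum of the absolute centered empirical means of $n$ iid.\ observations over a countable class of functions. Suppose that these functions are bounded by $H_1$ and have variance at most $v$, and that $\E\mathcal Z\le H_2$. Then, for numerical constants $C,c_1>0$,
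\begin{equation}\label{tal}
\E(\mathcal Z^2-6H_2^2)_+\le C\Big(\frac vn\,e^{-c_1nH_2^2/v}+\frac{H_1^2}{n^2}\,e^{-c_1nH_2/H_1}\Big).
\end{equation}
All the following lemmas hold uniformly in $T\in\cT$.

\begin{lemma}\label{lem:design}
We have $\P(\Omega^c)\le Cn^{-6}$. On $\Omega$ the set $\cM$ contains $1,\dots,M_n$, and every $k\in\cM$ passes the threshold and satisfies
\[
\nm{\hT_k^{-1}}\asymp k^a,\qquad k^{a+1}\tau\le\sqrt d,\qquad
\nm{\hT_k^{-t}f}\le2\sqrt D\,|f|_a\quad(f\in\cE_k).
\]
\end{lemma}

\begin{proof}
Hoeffding's inequality gives $\P(|\Xi_{lj}|>\tau)\le2e^{-n\tau^2/8}=2n^{-8}$. The matrix Bernstein inequality with $B=4m/n$ and $v=2m/n$ shows that the bound on $\nm{\Xi_m}$ fails with probability at most $2mn^{-10}$. A union bound proves the first claim.

By \eqref{link}, $d^{-1/2}k^a\le\nm{T_k^{-1}}\le D^{1/2}k^a$ and $\nm{T_k^{-t}f}\le\sqrt D|f|_a$. On $\Omega$ we have $\nm{\Xi_k}\le k\tau$. Since $M_n^{a+1}\tau\to0$, a Neumann series shows that all $k\le M_n$ belong to $\cM$. For $k\in\cM$ we have $\nm{\hT_k^{-1}}\le1/(2k\tau)\le\sqrt n$, and
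\[
\hT_k^{-1}=T_k^{-1}(I-\Xi_k\hT_k^{-1}),\qquad \nm{\Xi_k\hT_k^{-1}}\le\tfrac12 .
\]
The remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:risk}
Let $p\ge3/2$, $\ph\in\cF_p$ and $\E[U^4|W]\le\sigma^4$. There is a random variable $S\ge0$, not depending on $p$, with $\E S\le C/n$ such that, on $\Omega$,
\[
\nm{\hph_k-\ph}^2\le24\sigma^2k\nm{\hT_k^{-1}}^2/n+Ck^{-2p}+S\qquad\text{for all }k\in\cM .
\]
Moreover $\E[\max_{k\le n}\nm{\hph_k-\ph}^2\mathbf 1_{\Omega^c}]\le C/n$.
\end{lemma}

\begin{proof}
As in \citet{JS}, we truncate and apply \eqref{tal}. Let $N=\lfloor n^{1/(2a+2)}\rfloor$, which bounds $\cM$ on $\Omega$, and let $u=N^{a+1/2}$. Write $\zeta=\zeta'+\zeta''$, where the two terms are the centered averages formed from $U\mathbf 1_{\{|U|\le u\}}$ and $U\mathbf 1_{\{|U|>u\}}$. For $k\in\cM$,
\[
\hph_k-E_k\ph=\hT_k^{-1}E_k\big(\zeta'+\zeta''+TE_k^\perp\ph+\Xi E_k^\perp\ph\big).
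\]
We have $\nm{E_k^\perp\ph}\le Ck^{-p}$ and $\nm{TE_k^\perp\ph}\le Ck^{-a-p}$. On $\Omega$, each of the first $k$ coordinates of $\Xi E_k^\perp\ph$ is bounded in absolute value by
\[
\tau\sum_{j>k}|[\ph]_j|+4\sum_{j>n}|[\ph]_j|\le C(\tau k^{1/2-p}+n^{1/2-p})\le C\tau k^{1/2-p},
\]
because $k\le\sqrt n$ and $p\ge3/2$. By the definition of $\cM$, $\nm{\hT_k^{-1}E_k\Xi E_k^\perp\ph}\le Ck^{-p}$. The asserted inequality therefore holds with
\[
S=C\sum_{k\le N}k^{2a}\big(\nm{E_k\zeta'}^2-6\sigma^2k/n\big)_++CN^{2a}\nm{E_N\zeta''}^2 .
\]
Apply \eqref{tal} to a countable dense subset of the unit ball of $\cE_k$, with $H_1=u\sqrt{2k}$, $H_2^2=\sigma^2k/n$ and $v=\sigma^2$. Since $\sqrt n/u$ grows like a power of $n$, the sum has expectation $O(1/n)$. The last term has expectation at most $CN^{2a+1}\sigma^4/(nu^2)=O(1/n)$.

Finally, $\nm{\hph_k}^2\le2n\sum_iY_i^2$ for all $k\le n$, and $\E[Y^4]\le C$. The last claim follows from the Cauchy--Schwarz inequality and Lemma~\ref{lem:design}.
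\end{proof}

\begin{lemma}\label{lem:defect}
On $\Omega$, for $k<m$ in $\cM$, we have $\hb_{k,m}\le b_k+\tau\sqrt{km}\le Ck^{-a}$ and
\begin{equation}\label{defect}
\nm{\hph_m-\hph_k}\le(G_{k,m})_+^{1/2}+2\mu_{k,m},\qquad
|G_{k,m}|^{1/2}\le\nm{\hph_m-\hph_k}+\mu_{k,m}.
\end{equation}
If the assumptions of Lemma~\ref{lem:risk} hold and $k\le Ck_p$, then also $\mu_{k,m}^2\le C\big(k^{2(a-p)_+}\hb_{k,m}^2+S\big)$.
\end{lemma}

\begin{proof}
The first claim follows from the definition of $\Omega$ and from $\tau m\le\sqrt d\,m^{-a}$. Let $f=\hph_m-\hph_k$. Since $E_k\hT f=0$, we have $E_kf=-\hT_k^{-1}E_k\hT E_k^\perp f$. By Lemma~\ref{lem:design},
\[
\big|G_{k,m}-\nm f^2\big|=2|\ip{\hph_k,f}|=2\big|\ip{\hT_k^{-t}\hph_k,E_k\hT E_k^\perp f}\big|\le2\mu_{k,m}\nm f .
\]
This implies \eqref{defect}. For $k\le Ck_p$, Lemma~\ref{lem:risk} gives
\[
|\hph_k|_a\le|E_k\ph|_a+k^a\nm{\hph_k-\ph}\le C\big(k^{(a-p)_+}+k^a\sqrt S\big).
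\]
Together with $\hb_{k,m}\le Ck^{-a}$, this proves the last claim.
\end{proof}

\begin{lemma}\label{lem:large}
Consider the Gaussian model and let $2\le j\le n$. There is an event $\Omega_j\subset\Omega$, determined by $(Z_i,W_i,V_i)_{i\le n}$, with $\P(\Omega_j^c)\le C/j$, on which
\[
\nm{\hph_m-\ph}^2\ge\min\big\{\nm\ph^2,\ c_0m^{2a+1}/n,\ c_0/\log^2n\big\}
\qquad\text{for all }\ph\in\cE_j,\ j\le m\le n .
\]
The constant $c_0>0$ depends only on $a$, $d$ and $\sigma$.
\end{lemma}

\begin{proof}
For each power of two $r$ with $j/4<r\le n/2$, let $\Pi_r$ be the projection onto an $r$-dimensional subspace of $\cE_{2r}$ orthogonal to $T\cE_r$. Then $\nm{\Pi_rT}=\nm{\Pi_rTE_r^\perp}\le\sqrt d\,r^{-a}$. The variable $\nm{\Pi_r\zeta}^2$ has mean $\varsigma^2r/n$ and variance at most $C(r/n^2+r^2/n^3)$. By Chebyshev's inequality it is at least $\varsigma^2r/(2n)$, except with probability $C/r$. Let $\Omega_j$ be the intersection of these events with $\Omega$.

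If $m$ does not pass the threshold, the loss is $\nm\ph^2$. Otherwise choose $r$ with $2r\le m<4r$. From $\Pi_r\zeta=\Pi_r\hT_m(\hph_m-\ph)$ we obtain
\[
\varsigma^2r/(2n)\le\big(\sqrt d\,r^{-a}+30\sqrt{m/n}\,\log n\big)^2\,\nm{\hph_m-\ph}^2,
\]
which proves the claim.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $q\ge3/2$ and $K>0$. There is $A>1$ with the following property for large $n$. If a rule with values in $\{1,\dots,n\}$ satisfies $\cR_n(\hk;T,q)\le KR_q$, and if $2\le l\le k_q/A$, then in the Gaussian model with the function \eqref{phi0},
\[
\P\big(l\le\hk<\lceil Ak_q\rceil\big)\ge1/2 .
\]
\end{lemma}

\begin{proof}
Choose $A>1$ with $\min(x^2A^{2q},c_0A^{2a+1})\ge4K$, and let $j=\lceil Ak_q\rceil$. On $\{\hk<l\}$ the loss is at least $x^2l^{-2q}\ge4KR_q$. By Lemma~\ref{lem:large} it is also at least $4KR_q$ on $\{\hk\ge j\}\cap\Omega_j$. By Markov's inequality the union of these events has probability at most $1/4$. Finally, $\P(\Omega_j^c)=o(1)$.
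\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Asin and Johannes(2016)]{AJ}
Asin, N. and Johannes, J. (2016). Adaptive non-parametric instrumental regression in the presence of dependence. arXiv:1604.01992.

\bibitem[Barron et~al.(1999)]{BBM}
Barron, A., Birg\'e, L. and Massart, P. (1999). Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} 113, 301--413.

\bibitem[Birg\'e and Massart(2007)]{BM}
Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138, 33--73.

\bibitem[Blanchard et~al.(2018)]{BHR}
Blanchard, G., Hoffmann, M. and Rei\ss, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. \emph{Electron. J. Stat.} 12, 3204--3231.

\bibitem[Breunig and Johannes(2016)]{BJ}
Breunig, C. and Johannes, J. (2016). Adaptive estimation of functionals in nonparametric instrumental regression. \emph{Econometric Theory} 32, 612--654.

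\bibitem[Chen et~al.(2025)]{CCK}
Chen, X., Christensen, T. and Kankanala, S. (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. \emph{Rev. Econom. Stud.} 92, 162--196.

\bibitem[Chen and Rei\ss(2011)]{CR}
Chen, X. and Rei\ss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27, 497--521.

\bibitem[Comte et~al.(2017)]{CCPR}
Comte, F., Cuenod, C.-A., Pensky, M. and Rozenholc, Y. (2017). Laplace deconvolution on the basis of time domain data and its application to dynamic contrast-enhanced imaging. \emph{J. R. Stat. Soc. Ser. B} 79, 69--94.

\bibitem[Darolles et~al.(2011)]{DFFR}
Darolles, S., Fan, Y., Florens, J.-P. and Renault, E. (2011). Nonparametric instrumental regression. \emph{Econometrica} 79, 1541--1565.

\bibitem[Goldenshluger and Lepski(2011)]{GL}
Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 1608--1632.

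\bibitem[Hall and Horowitz(2005)]{HH}
Hall, P. and Horowitz, J.~L. (2005). Nonparametric methods for inference in the presence of instrumental variables. \emph{Ann. Statist.} 33, 2904--2929.

\bibitem[Horowitz(2014)]{Ho}
Horowitz, J.~L. (2014). Adaptive nonparametric instrumental variables estimation: empirical choice of the regularization parameter. \emph{J. Econometrics} 180, 158--173.

\bibitem[Johannes and Schwarz(2010)]{JS}
Johannes, J. and Schwarz, M. (2010). Partially adaptive nonparametric instrumental regression. arXiv:1003.3128, version dated 10 April 2012.

\bibitem[Klein and Rio(2005)]{KR}
Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 1060--1077.

\bibitem[Loubes and Marteau(2009)]{LM}
Loubes, J.-M. and Marteau, C. (2009). Oracle inequality for instrumental variable regression. arXiv:0901.4321.

\bibitem[Newey and Powell(2003)]{NP}
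Newey, W.~K. and Powell, J.~L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71, 1565--1578.

\bibitem[Talagrand(1996)]{Ta}
Talagrand, M. (1996). New concentration inequalities in product spaces. \emph{Invent. Math.} 126, 505--563.

\bibitem[Tropp(2012)]{Tr}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\end{thebibliography}
\end{document}
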